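\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{First-Order Regret of Objective Perturbation\\ via Shifts of the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a direct proof of the first-order regret bounds for online convex
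optimization due to Abernethy, Jung, Lee, McMillan, and Tewari. Their proof imports
the privacy theorem for objective perturbation. We show that shifting the noise by
fixed vectors can replace that theorem. For Gamma perturbations, the argument takes
two paragraphs and needs no curvature assumption at all. For Gaussian perturbations,
an equally short argument covers all globally smooth losses, whatever the rank of
their Hessians. These include the generalized linear losses, for which the privacy
theorem is known to be valid. One case of the original statement remains: Gaussian
perturbations with rank-one Hessians that are bounded only on the action set. There
the imported privacy guarantee is false, and we prove the regret bound separately,
by integration by parts.
\end{abstract}

\section{Introduction}

An online learner has small regret when one additional loss barely changes the
distribution of its moves. Abernethy, Jung, Lee, McMillan, and Tewari~\cite{ajlmt}
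measured this change as in \emph{differential privacy} (DP). Their main theorem on
online convex optimization (OCO), \cite[Theorem~3.2]{ajlmt}, gives \emph{first-order}
regret bounds for objective perturbation with Gamma or Gaussian noise. Such bounds
scale with the loss of the best action rather than with the number of rounds.

Most of the work in that proof is done by the privacy theorem of Kifer, Smith, and
Thakurta~\cite[Theorem~2]{kst}. Building on~\cite{cms}, they compute the density of
an unconstrained perturbed minimizer and bound a ratio of Jacobian determinants using
a rank-one assumption on the Hessians. They then reach constrained problems through
smooth approximations and a limit theorem for DP. The Gaussian part of their argument
has a gap, found by Redberg, Koskela, and Wang~\cite[Appendix~E]{rkw} and by Agarwal,
Kale, Singh, and Thakurta~\cite{akst}: it treats the gradient at the minimizer as
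independent of the noise. The corrected dimension-free guarantees, including the
recent one in~\cite{wa}, assume generalized linear losses. We know of no proof of the
regret theorem by another route.

In this paper, we prove the regret theorem for the same algorithm and under the same
hypotheses, using no result from~\cite{ajlmt} or from the DP literature. Privacy
compares two distributions in both directions and on every event. Regret needs only
one direction, and only the expectation of the new loss. This weaker comparison is
within reach of the device that Kalai and Vempala~\cite{kv} used for linear losses,
namely shifting the noise by a fixed vector. The proof has three parts.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \emph{Gamma perturbations} (Lemma~\ref{lem:key}(i)). We approximate the loss
by a maximum of affine functions and shift the noise once for each piece. The rank,
smoothness, and regularization requirements all disappear.
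\item \emph{Gaussian perturbations and globally smooth losses}
(Lemma~\ref{lem:key}(ii)). We shift the noise once, by the gradient of the loss at
its constrained minimizer. The regularizer absorbs the rest of the loss.
\item \emph{Gaussian perturbations and the remaining rank-one losses}
(Section~\ref{sec:local}). This part is longer. It is the only one that
differentiates the minimizer or uses a Jacobian. It is also a case that the earlier
proof does not establish, since the stability claim used there fails
(Appendix~\ref{app:example}).
\end{itemize}

\section{Preliminaries}

All norms are Euclidean, $z_+=\max(z,0)$, and $\one_C$ is the indicator of $C$.

\subsection{Online learning with objective perturbation}

The action set $\cX\subset\RR^d$ is compact and convex, with $\|x\|\le D$ on $\cX$.
An oblivious adversary fixes convex losses $\ell_1,\dots,\ell_T$, each satisfying
\begin{equation}\label{eq:loss}
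0\le \ell(x)\le B\quad\text{and}\quad\|\nabla\ell(x)\|\le\beta
\qquad\text{for all }x\in\cX .
\end{equation}
The expected regret of the moves $x_1,\dots,x_T$ is $\EE\sum_t\ell_t(x_t)-L_T^*$,
where $L_T^*=\min_{x\in\cX}\sum_t\ell_t(x)$.

\emph{Objective perturbation} \cite[Algorithm~1]{ajlmt} has parameters
$\epsilon\in(0,1]$, $\gamma\ge0$, and $\delta$. In round $t$ it draws a random vector
$b$ and plays
\[
x_t=\argmin_{x\in\cX}\ G_t(x)+\ip bx,\qquad
G_t(x)=\frac\gamma\epsilon\|x\|^2+\sum_{s<t}\ell_s(x).
\]
The vector $b$ has one of two distributions.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \emph{Gamma.} The density is proportional to $\exp(-\epsilon\|b\|/(2\beta))$,
and $\delta=0$. Here $\EE\|b\|=2\beta d/\epsilon$.
\item \emph{Gaussian.} $b\sim\mathcal N(0,\sigma^2I)$, where
$\sigma^2=(\beta^2\Lambda+4\epsilon)/\epsilon^2$, $\Lambda=\log(2/\delta)$, and
$0<\delta\le1/2$. Here $\Lambda\ge1$ and $\EE\|b\|\le\sigma\sqrt d$.
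\end{itemize}

For a continuous function $G$ on $\cX$, define the perturbed leader and its potential
(cf.~\cite{alst}) by
\[
x_G(b)=\argmin_{x\in\cX}\ G(x)+\ip bx,\qquad
\Phi(G)=\EE\min_{x\in\cX}\bigl(G(x)+\ip bx\bigr).
\]
The leader is almost surely unique. Indeed, the minimum is concave in $b$, hence
differentiable almost everywhere, and each minimizer is a supergradient. The
potential is monotone in $G$. Evaluating both objectives at $x_{G+f}(b)$ gives
\begin{equation}\label{eq:btl}
\EE f(x_{G+f}(b))\le\Phi(G+f)-\Phi(G),
\end{equation}
which is one step of the be-the-leader argument~\cite{kv}.

\begin{definition}[Curvature conditions]
A loss $\ell$ is \emph{rank-one $\gamma$-smooth} if, at every $x\in\cX$, its Hessian
has rank at most one and largest eigenvalue at most $\gamma$. It is \emph{globally
$\gamma$-smooth} if its values and gradients on $\cX$ are those of a convex function
on $\RR^d$ with $\gamma$-Lipschitz gradient.
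\end{definition}

The first condition is the hypothesis of~\cite{ajlmt}. In the second, the extension
need not satisfy \eqref{eq:loss} outside $\cX$. A generalized linear loss
$\ell(x)=\phi(\ip xz)$ that meets the first condition also meets the second: continue
$\phi$ by its tangent lines beyond the interval $\{\ip xz:x\in\cX\}$.

\subsection{Stability of the noise under shifts}

The following fact is standard.

\begin{lemma}[Shifting the noise]\label{lem:shift}
Let $\psi:\RR^d\to[0,B]$ be measurable and let $v$ be a fixed vector with
$\|v\|\le\beta$. Then $\EE\psi(b)\le e^{\epsilon/2}\,\EE\psi(b+v)$ for Gamma noise,
and $\EE\psi(b)\le e^{2\epsilon}\,\EE\psi(b+v)+\delta B$ for Gaussian noise.
\end{lemma}

\begin{proof}
Let $\mu$ be the density of $b$, so that $b+v$ has density $\mu(\cdot-v)$. For Gamma
noise, $\log(\mu(b)/\mu(b-v))\le\epsilon/2$ by the triangle inequality. For Gaussian
noise, this logarithm equals $\rho N+\rho^2/2$, where $N$ is standard normal and
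$\rho=\|v\|/\sigma\le\epsilon/\sqrt\Lambda$. It is at most $2\epsilon$ unless
$N>\sqrt{2\Lambda}$, which has probability at most $e^{-\Lambda}\le\delta$.
\end{proof}

\section{First-order bounds}

We first show that the increase of the potential pays for the learner's loss in each
round. The regret bounds then follow by summation.

\subsection{Key lemma}

\begin{lemma}[One-round bound]\label{lem:key}
Let $G-\frac\gamma\epsilon\|\cdot\|^2$ be continuous and convex on $\cX$, and let
$\ell$ be a convex loss satisfying~\eqref{eq:loss}. Then
\[
\EE\,\ell(x_G(b))\le e^{c\epsilon}\bigl(\Phi(G+\ell)-\Phi(G)+\delta B\bigr)
\]
in each of the following cases:
\begin{enumerate}[(i),nosep]
\item the noise is Gamma, with $c=1/2$;
\item the noise is Gaussian and $\ell$ is globally $\gamma$-smooth, with $c=3$;
\item the noise is Gaussian and $\ell$ is rank-one $\gamma$-smooth, with $c=21$.
\end{enumerate}
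\end{lemma}

\begin{proof}[Proof of (i)]
Fix $\eta>0$. Let $a$ be the maximum of the zero function and the tangent planes of
$\ell$ at the points of a finite $\eta$-net of $\cX$. Then
$0\le a\le\ell\le a+2\beta\eta$ on $\cX$. Partition $\cX$ into Borel cells $C_i$ such
that the $i$th affine function attains the maximum on $C_i$. Its slope $v_i$ has norm
at most $\beta$, and every point of $C_i$ minimizes $a-\ip{v_i}\cdot$ over $\cX$.

If $x_G(b+v_i)$ lies in $C_i$, then it minimizes both $G+\ip{b+v_i}\cdot$ and
$a-\ip{v_i}\cdot$. It therefore minimizes their sum, and so equals $x_{G+a}(b)$ almost
surely. Together with Lemma~\ref{lem:shift}, this gives
\[
\EE\,(a\one_{C_i})(x_G(b))
\le e^{\epsilon/2}\,\EE\,(a\one_{C_i})(x_G(b+v_i))
\le e^{\epsilon/2}\,\EE\,(a\one_{C_i})(x_{G+a}(b)).
\]
Sum over $i$, and then use \eqref{eq:btl} and $\Phi(G+a)\le\Phi(G+\ell)$:
\[
\EE\,\ell(x_G(b))-2\beta\eta\le e^{\epsilon/2}\,\EE\,a(x_{G+a}(b))
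\le e^{\epsilon/2}\bigl(\Phi(G+\ell)-\Phi(G)\bigr).
\]
Now let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $z$ minimize $\ell$ over $\cX$ and put $v=\nabla\ell(z)$. The function
$h(x)=\ell(x)-\ell(z)-\ip v{x-z}$ is nonnegative on $\RR^d$ by convexity. It is at
most $\ell$ on $\cX$, because $\ell(z)\ge0$ and $\ip v{x-z}\ge0$ there. Smoothness
gives $0\le h(x-\nabla h(x)/\gamma)\le h(x)-\|\nabla h(x)\|^2/(2\gamma)$, so
\begin{equation}\label{eq:self}
\|\nabla\ell(x)-v\|^2\le2\gamma\,\ell(x)\qquad\text{for all }x\in\cX.
\end{equation}
(If $\gamma=0$, the gradient is constant and \eqref{eq:self} is immediate.)

Take $x=x_G(b+v)$ and any $y\in\cX$. Strong convexity of $G$ gives the first line
below. Convexity of $\ell$ and \eqref{eq:self} give the second:
\begin{align*}
G(y)+\ip{b+v}y&\ge G(x)+\ip{b+v}x+\tfrac\gamma\epsilon\|y-x\|^2,\\
\ell(y)-\ip vy&\ge\ell(x)-\ip vx-\sqrt{2\gamma\ell(x)}\,\|y-x\|.
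\end{align*}
The two terms involving $\|y-x\|$ sum to at least $-\frac\epsilon2\ell(x)$. Adding the
lines therefore yields
\[
G(y)+\ell(y)+\ip by\ge G(x)+\ip bx+(1-\epsilon/2)\,\ell(x).
\]
Minimize over $y$ and take expectations to get
$\Phi(G+\ell)\ge\Phi(G)+(1-\epsilon/2)\,\EE\,\ell(x_G(b+v))$. The claim follows from
Lemma~\ref{lem:shift} and $1-\epsilon/2\ge e^{-\epsilon}$.
\end{proof}

Case (iii) is proved in Section~\ref{sec:local}.

\subsection{Online optimization: smooth and nonsmooth losses}

The next result contains Theorem~3.2 of~\cite{ajlmt}.

\begin{theorem}[First-order regret of objective perturbation]\label{thm:main}
Let the losses be convex and satisfy~\eqref{eq:loss}. If the noise is Gaussian,
assume also that each loss is either rank-one $\gamma$-smooth or globally
$\gamma$-smooth. Then, with $c\le21$ as in Lemma~\ref{lem:key},
\begin{equation}\label{eq:main}
\EE\sum_{t=1}^T\ell_t(x_t)\le
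e^{c\epsilon}\Bigl(L_T^*+\frac{\gamma D^2}\epsilon+D\,\EE\|b\|+\delta BT\Bigr).
\end{equation}
With $\epsilon$ and $\delta$ tuned, the expected regret is therefore
\[
O\Bigl(\sqrt{L_T^*(\gamma D^2+\beta dD)}\Bigr)\quad\text{(Gamma)},\qquad
O\Bigl(\sqrt{L_T^*\bigl(\gamma D^2+\beta D\sqrt{d\log(BT)}\bigr)}\Bigr)
\quad\text{(Gaussian)},
\]
up to the additive terms independent of $L_T^*$ that are displayed
in~\eqref{eq:tuned}.
\end{theorem}

\begin{proof}
Sum Lemma~\ref{lem:key} over the pairs $(G_t,\ell_t)$. The potentials telescope to
$\Phi(G_{T+1})-\Phi(G_1)$. Since $\EE b=0$, evaluation at a best fixed action gives
$\Phi(G_{T+1})\le L_T^*+\gamma D^2/\epsilon$. Also $\Phi(G_1)\ge-D\,\EE\|b\|$. This
proves~\eqref{eq:main}.

For Gamma noise, put $K=\gamma D^2+2\beta dD$ and $K_0=0$. For Gaussian noise, take
$\delta=1/(BT)$, reading $BT$ as $\max(BT,2)$ here and inside the logarithm. Put
$K=\gamma D^2+\beta D\sqrt{d\Lambda}$ and $K_0=1+2D\sqrt d/\beta$, and note that
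$\sigma\le\beta\sqrt\Lambda/\epsilon+2/\beta$. In both cases, the parenthesis in
\eqref{eq:main} is at most $L_T^*+K/\epsilon+K_0$. With
$\epsilon=\min(1,\sqrt{K/L_T^*})$, the expected regret is at most
\begin{equation}\label{eq:tuned}
(e^c-1)\,\epsilon L_T^*+e^c(K/\epsilon+K_0)=O\bigl(\sqrt{L_T^*K}+K+K_0\bigr).
\end{equation}
All implied constants are absolute.
\end{proof}

After subtracting $L_T^*$, \eqref{eq:main} gives inequality~(3) of~\cite{ajlmt} up to
absolute constants, and the tuning is the same as there. The additive terms thus
arise in~\cite{ajlmt} as well, although the statement there suppresses them. Some
such term is necessary, since the regret can be positive when $L_T^*=0$.

Inequality~\eqref{eq:self} is the self-bounding property used by Srebro, Sridharan,
and Tewari~\cite{sst}, applied after subtracting a tangent plane. As noted
in~\cite{ajlmt}, self-bounding alone cannot handle linear losses. In our proof the
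shift of the noise handles the linear part. Taking $\gamma=0$ recovers the bounds for
online linear optimization in \cite[Corollary~3.3]{ajlmt}.

The authors of~\cite{ajlmt} expected that the rank restriction could be lifted at
some cost in $\epsilon$. For Gamma noise there is no cost. The proof of
Lemma~\ref{lem:key}(i) also works unchanged with subgradients, which gives the
following.

\begin{corollary}[Nonsmooth losses]
Let the losses be convex and nonnegative on $\cX$, with a subgradient of norm at most
$\beta$ at every point. With Gamma noise, $\gamma=0$, and $\epsilon$ tuned as above,
the expected regret is $O(\sqrt{L_T^*\beta dD}+\beta dD)$.
\end{corollary}

This extends the guarantee for objective perturbation, but it is not a new rate for
OCO. On the unit ball with $\beta=1$, Sakaue~\cite{sakaue} obtains regret
$O(\sqrt d+d^{1/4}\sqrt{L_T^*})$ for convex losses, and Mayo~\cite{mayo} obtains a
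dimension-free bound for linear losses. Those results concern other algorithms and do
not imply Theorem~\ref{thm:main}.

\section{Rank-one losses without a smooth extension}\label{sec:local}

We now prove Lemma~\ref{lem:key}(iii). The derivation of \eqref{eq:self} takes a
gradient step that may leave $\cX$, so it is no longer available. Instead we add the
loss gradually and bound the rate at which its expectation falls. We use Rademacher's
theorem, the change of variables formula for bi-Lipschitz maps~\cite{eg}, and Gaussian
integration by parts: for $\xi\sim\mathcal N(0,I)$,
\[
\EE\ip{\nabla w}V=\EE[w\,\nabla^*V],\qquad\text{where }\nabla^*V=\ip\xi V-\dv V.
\]
This holds for locally Lipschitz $w$ and $V$ whose derivatives grow at most
polynomially.

\subsection{Adding the loss gradually}

Case (ii) covers $\gamma=0$, so let $\lambda=2\gamma/\epsilon>0$. We may work in the
affine hull of $\cX$, where convexity makes the rank-one Hessians positive
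semidefinite. Substitute $b=-\sigma\xi$ and $x=\sigma y/\lambda$, and set
\[
F(y)=\frac{\lambda}{\sigma^2}G(x),\qquad
f(y)=\frac{\lambda}{\epsilon\sigma^2}\ell(x),\qquad
M=\frac{\lambda B}{\epsilon\sigma^2}.
\]
On $\cY=(\lambda/\sigma)\cX$, the function $F$ is $1$-strongly convex, $0\le f\le M$,
and $\|\nabla f\|^2\le1/\Lambda$. At each point, $\nabla^2f=nn^\top$ for a vector $n$
with $\|n\|^2\le1/2$. For $s\ge0$, define
\[
y_s(\xi)=\argmin_{y\in\cY}\ F(y)+sf(y)-\ip\xi y,\qquad
g_s=\nabla f(y_s),\qquad Z_s=\ip\xi{g_s},\qquad J_s=\dv g_s.
\]
By strong convexity, $y_s$ and $g_s$ are Lipschitz in $(s,\xi)$. A dot denotes
$\partial/\partial s$, the symbol $\nabla$ applied to a vector field denotes its
Jacobian in $\xi$, and statements about derivatives hold almost everywhere. We need
two facts.

First, $A_s=\nabla y_s$ is the Hessian of the convex conjugate of $F+sf$, so
$0\preceq A_s\preceq I$. By the chain rule, $\nabla g_s=nn^\top A_s$ and $\dot g_s$ is
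a multiple of $n$. Hence
\begin{equation}\label{eq:rank}
J_s=\ip n{A_sn}\in[0,\tfrac12]\qquad\text{and}\qquad(\nabla g_s)\,\dot g_s=J_s\,\dot g_s .
\end{equation}

Second, extend $F$ by $+\infty$ outside $\cY$. Then $y=y_s(\xi)$ if and only if
$\xi-s\nabla f(y)\in\partial F(y)$, so
\begin{equation}\label{eq:move}
y_r\bigl(\xi+(r-s)g_s(\xi)\bigr)=y_s(\xi)\qquad\text{for all }r,s\ge0.
\end{equation}
Differentiating at $r=s$ gives $\dot y_s=-A_sg_s$. Thus the Lipschitz function
$U(s)=\EE f(y_s)$ has derivative $-Q(s)$, where $Q(s)=\EE\ip{g_s}{A_sg_s}\le1$.

\begin{lemma}[Rate of decrease]\label{lem:rate}
For every $s\ge0$, we have $Q(s)\le21\,U(s)+\delta^2M$.
\end{lemma}

Given this lemma, integrating $(e^{21s}U(s))'\ge-e^{21s}\delta^2M$ over $[0,\epsilon]$
yields $U(0)\le e^{21\epsilon}(U(\epsilon)+\delta M)$. In the original units, this is
\[
\EE\,\ell(x_G(b))\le e^{21\epsilon}\bigl(\EE\,\ell(x_{G+\ell}(b))+\delta B\bigr),
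\]
and \eqref{eq:btl} completes the proof of Lemma~\ref{lem:key}(iii).

\subsection{Proof of Lemma~\ref{lem:rate}}

Replacing $F$ by $F+sf$, it suffices to compare $Q=Q(0)$ with $U=U(0)$. Put $u=f(y_0)$
and $w=\min(u,1)$. Then $\nabla u=A_0g_0$, so $Q=\EE\ip{\nabla u}{g_0}$ and
$\EE\|\nabla u\|^2\le Q$. Where $u\ge1$, we have $\ip{\nabla u}{g_0}\le1\le u$.
Therefore
\[
Q\le U+\EE\ip{\nabla w}{g_0}=U+\EE[w(Z_0-J_0)].
\]
Only large values of $Z_0$ are an obstacle. To isolate them, let $\theta$ be the $C^2$
function that vanishes on $(-\infty,3]$ and has $\theta''(z)=(1-|z-4|)_+$. It
satisfies $0\le\theta',\theta''\le1$ and $z-4\le\theta(z)\le(z-3)_+$. Set
$R_s=\theta(Z_s)-\theta'(Z_s)J_s$. Since $J_0\ge0$, we have $Z_0-J_0\le4+R_0$, and so
\begin{equation}\label{eq:start}
Q\le5U+\EE[wR_0].
\end{equation}
We show that $\EE[wR_s]$ is negligible at $s=\Lambda$, and then bound its change over
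$[0,\Lambda]$.

\paragraph{Step 1: large values of $Z_s$ become rare.}
By \eqref{eq:move}, the Lipschitz map $P_s(\xi)=\xi-sg_s(\xi)$ has the Lipschitz
inverse $\mathrm{id}+sg_0$, and $y_s=y_0\circ P_s$. This is the change of variables
behind~\cite{cms,kst}. Its Jacobian determinant is $1/(1+sJ_0(P_s))\ge e^{-s/2}$. For
$s\le\Lambda$, the Gaussian density at $P_s(\xi)$ divided by that at $\xi$ is
$e^{sZ_s-s^2\|g_s\|^2/2}\ge e^{sZ_s-s/2}$. Hence, for every measurable $\psi\ge0$,
\begin{equation}\label{eq:cov}
\EE\bigl[\psi(P_s)\,e^{s(Z_s-3)}\bigr]\le e^{-2s}\,\EE\psi(\xi)
\qquad(0\le s\le\Lambda).
\end{equation}
We have $R_\Lambda\le(Z_\Lambda-3)_+\le e^{\Lambda(Z_\Lambda-3)}$, so the choice
$\psi=1$ gives
\begin{equation}\label{eq:end}
\EE[wR_\Lambda]\le Me^{-2\Lambda}=\delta^2M/4 .
\end{equation}
Next, differentiating $g_s=g_0\circ P_s$ in $s$ gives
$\dot g_s=-nn^\top A_0(P_s)\,(g_s+s\dot g_s)$. Since $\dot g_s$ is a multiple of $n$,
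this rearranges to $(1+sJ_0(P_s))\,\dot g_s=-nn^\top\nabla u(P_s)$. Thus
$\|\dot g_s\|\le\frac12\|\nabla u(P_s)\|$, and the choice $\psi=\|\nabla u\|^2$ in
\eqref{eq:cov} gives
\begin{equation}\label{eq:speed}
\EE\bigl[\|\dot g_s\|^2\one_{\{Z_s>3\}}\bigr]\le\tfrac14e^{-2s}Q .
\end{equation}

\paragraph{Step 2: the change in $\EE[wR_s]$.}
Suppose for the moment that $g_s$ is smooth in $\xi$. Drop the subscript $s$ and
evaluate $\theta',\theta''$ at $Z$. The product rule gives
\begin{align*}
\dot R&=\theta'(\dot Z-\dot J)-\theta''\ip\xi{J\dot g},\\
\nabla^*(\theta'\dot g)&=\theta'(\dot Z-\dot J)-\theta''\ip\xi{(\nabla g)\dot g}
-\theta''\ip g{\dot g}.
\end{align*}
Subtract, multiply by $w$, and integrate by parts to obtain
\[
\EE[w(R_\Lambda-R_0)]=\int_0^\Lambda\EE\Bigl[\theta'\ip{\nabla w}{\dot g}
+w\theta''\ip g{\dot g}+w\theta''\ip\xi{(\nabla g)\dot g-J\dot g}\Bigr]ds .
\]
This identity uses no rank condition and contains only first derivatives of $g$. It
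therefore holds for our Lipschitz $g$ too: apply it to mollifications of $g$ in $\xi$,
whose first derivatives converge boundedly almost everywhere.

The last term vanishes by \eqref{eq:rank}. The other two vanish unless $Z_s>3$. We
also have $\|\nabla w\|\le\|\nabla u\|$ and $w\|g_s\|\le\sqrt u$. By Cauchy--Schwarz
and \eqref{eq:speed},
\[
\EE[w(R_0-R_\Lambda)]\le\bigl(\sqrt Q+\sqrt U\bigr)\int_0^\Lambda\tfrac12e^{-s}\sqrt Q\,ds
\le\tfrac34Q+\tfrac14U .
\]
Combining this with \eqref{eq:start} and \eqref{eq:end} gives
$Q\le\frac34Q+\frac{21}4U+\frac14\delta^2M$, which is the claim. \qed

\appendix

\section{Failure of one-step stability in the setting of Section~\ref{sec:local}}
\label{app:example}

The proof in~\cite{ajlmt} takes from~\cite{kst} the inequality
$\PP(x_t\in S)\le e^\epsilon\,\PP(x_{t+1}\in S)+\delta$ for all measurable $S$. The
example below shows that, for Gaussian noise and general rank-one losses, the gap
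found in~\cite{akst,rkw} cannot be closed by changing constants. It is not used in the
proof of Theorem~\ref{thm:main}. The idea of combining many individually unlikely
halfspaces comes from Nazarov's polytopes of large Gaussian perimeter~\cite{nazarov}.

\begin{proposition}
Let the noise be Gaussian, with $\epsilon=\beta=1$ and $\gamma=1/2$. For every $C>0$
there are $\delta$, $d$, $\cX$, a rank-one $\gamma$-smooth convex loss $\ell_1$
satisfying~\eqref{eq:loss} for some $B$, and a Borel set $S$ such that
$\PP(x_1\in S)>C\bigl(\PP(x_2\in S)+\delta\bigr)$.
\end{proposition}

\begin{proof}
Fix $m\ge1$ and put $\delta=e^{-3m}$. Choose a $C^2$ function $\phi$ that vanishes on
$(-\infty,0]$ and has $0\le\phi''\le1/2$, bounded derivative, and $\phi'(m)\ge m/3$.
For large $r$, let $p(z)=\PP(N>r+z/r)$ with $N$ standard normal, and let
$d=\lfloor1/(2p(-m-1))\rfloor$. As $r\to\infty$, we have $p(z)/p(0)\to e^{-z}$, and
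hence $d\,p(z)\to\frac12e^{-m-1-z}$. Define
\[
\cY=\{y\in\RR^d_{\ge0}:\ y^i+y^j\le2r\text{ for all }i\ne j\},\qquad
f(y)=r^{-2}\sum_{i=1}^d\phi\bigl(r(y^i-r)\bigr),
\]
where superscripts on vectors denote coordinates. Take $\cX=\sigma\cY$ and
$\ell_1(x)=\sigma^2f(x/\sigma)$. At most one coordinate of a point of $\cY$ exceeds
$r$, so $\ell_1$ is rank-one $\gamma$-smooth, and $\|\nabla\ell_1\|\le1$ on $\cX$ for
large $r$. In the notation of Section~\ref{sec:local}, $F=\frac12\|\cdot\|^2$,
$x_1=\sigma y_0$, and $x_2=\sigma y_1$. Let $S=\{\sigma y:\max_iy^i>r+m/r\}$.

Suppose that one coordinate of $\xi$ lies in $(r+m/r,\,r+(m+1)/r]$ and that all the
others are at most $r-(m+1)/r$. Then the positive part of $\xi$ belongs to $\cY$, so
it equals $y_0$. Hence
\[
\PP(x_1\in S)\ge\tfrac12\,d\,\bigl(p(m)-p(m+1)\bigr)
\longrightarrow\tfrac14(1-e^{-1})\,e^{-2m-1}.
\]
If $y_1^i>r+m/r$, then decreasing this coordinate is feasible. Optimality then forces
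$\xi^i\ge y_1^i+\partial_if(y_1)>r+4m/(3r)$. Hence
\[
\PP(x_2\in S)\le d\,p(4m/3)\longrightarrow\tfrac12e^{-7m/3-1}.
\]
Choose $m$ large and then $r$ large.
\end{proof}

\end{document}
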